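# The Price of Conformal Distributional Robustness in Prediction-Driven Decision-Making

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conformal calibration surrounds a black-box point forecast with a set that covers the realized parameter. Distributionally robust decisions need an ambiguity set that covers the conditional law, which is never observed. We determine how small such a set can be when calibration uses $n$ contexts with $m$ observations each and nothing is assumed about how the law varies with the context. For any integral probability metric generated by an equicontinuous class and any fixed $m\ge2$, the ratio of the minimax radius to the oracle's converges, for many contexts and accurate forecasts, to the Euclidean distortion of the metric. Hence kernel balls are the only such balls that can be calibrated at no cost, and a third observation does not lower the price. For Wasserstein balls the distortion is infinite, and we find the rate. In dimension $J\ge5$, with root-mean-square forecast error $r$ and fixed $m\ge2$, the minimax radius has order $n^{-1/J}+r^{2/(J+1)}$. One explicit rule attains it without knowing $r$. The same rule is optimal for every $m\ge2$, up to a factor of order $\log^{4/J}(nm)$. The calibrated radius yields finite-sample certificates for conditional expected cost, regret, and satisficing targets.

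## 1. Introduction

Forecasting systems increasingly report whole distributions. Given a context $z$, a generative model returns a law $\widehat P_z$ for the uncertain parameter, and a downstream model minimizes expected cost under it. Distributionally robust optimization (DRO) can protect this decision against forecast error, provided that its ambiguity set contains the true conditional law $P_z$. For a black-box model with unstructured inputs, no estimation theory says how large that set should be.

Zhao, Jiang, and Qi (2026) treat the corresponding problem for point forecasts. They use one conformal score to size uncertainty sets and to measure the fragility of a target. In their Appendix B.2 they formulate the distributional version and leave it open. An oracle would calibrate a ball around $\widehat P_z$ from the distances between $P_{Z_i}$ and $\widehat P_{Z_i}$, but these distances cannot be observed. They suggest repeated observations per context as one way forward. *How close to the oracle can a distribution-free method come, and how many observations per context does it need?*

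The direct approach estimates each $P_{Z_i}$ from its own observations. In Wasserstein distance this costs $m^{-1/J}$, however many contexts there are. We show that two observations per context already make the radius vanish for a perfect forecast. For an imperfect forecast there is a price that no number of contexts removes, and it is set by the geometry of the ambiguity set.

We make three contributions.

1. *The exact price of an ambiguity geometry.* For many contexts and accurate forecasts, the minimax radius exceeds the oracle's by exactly the distortion with which the metric embeds linearly in Hilbert space (Theorem 1). This factor is the same for every fixed $m\ge2$. It equals one precisely for maximum mean discrepancies.

2. *The minimax Wasserstein radius.* We determine the radius as a function of $n$, $m$, and the forecast error $r$, for $J\ge5$ (Theorem 2). The bounds match up to constants when $m$ is bounded or at most a small multiple of $\log(1/r)$, and up to a logarithmic factor in general. The upper bound rests on a transport inequality that holds for every forecast, with no density assumption (Proposition 3).

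3. *Decision certificates.* The calibrated radius bounds conditional expected cost, regret, and target exceedance (Corollary 1). For multiperiod inventory, a score built from the cost function gives exponents that do not depend on the horizon.

Section 2 discusses earlier work and Section 3 defines the problem. Sections 4 and 5 state the two theorems, Section 6 applies them, and Section 7 lists what remains open. All proofs are in Appendix A.

## 2. Related Literature

Wasserstein DRO usually takes its radius from concentration of the empirical measure (Fournier and Guillin 2015, Mohajerin Esfahani and Kuhn 2018). Contextual versions rely on control of an estimation step (Kannan et al. 2024, Zhou et al. 2026). Two recent distribution-free constructions are closest to our setting. Zhang and Zhu (2026) cover the law of a new instance from one observation per context by constraining its mass outside nested conformal regions. Zhang et al. (2026) use our sampling design and calibrate a Wasserstein ball from empirical Sinkhorn divergences; see also Guo (2026) on calibration with proxy radii. In neither construction does the set shrink to a perfect nondegenerate forecast as $n\to\infty$ with $m$ fixed. Ours does when $m\ge2$, and we prove matching lower bounds.

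In statistics, Barber (2020) shows that distribution-free intervals for a conditional probability cannot shrink with one label per input. Lee and Barber (2021) and Johnson et al. (2024) overcome this barrier for scalar targets by multiplying residuals at repeated inputs, and Lee et al. (2023) use repetitions to strengthen predictive coverage. Our Propositions 1 and 2 adapt these ideas, the second through kernel mean embeddings (Gretton et al. 2012). The new part of Theorem 1 is the converse: for every geometry and every fixed $m$, no rule improves on the best paired score. Its proof uses the Lindenstrauss and Pełczyński (1968) criterion for factoring through Hilbert space.

For a single law, multiscale Wasserstein tests appear in Do Ba et al. (2011) and Deng et al. (2017). Niles-Weed and Rigollet (2022) and Kato and Wang (2026) study estimation of the distance, and Canonne et al. (2022) study tolerant testing in total variation. These works draw many samples from one law, whereas we may see only two from each of many laws. From this literature we borrow dyadic decomposition, sample-based flattening (Diakonikolas and Kane 2016), and moment matching (Cai and Low 2011). Treating a sampling law as a polynomial in a collision parameter is in the spirit of Aaronson and Shi (2004).

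## 3. Problem Setup and the Minimax Calibrated Radius

### 3.1. Calibrating a Distributional Forecast

Contexts lie in an infinite standard Borel space, and the uncertain parameter lies in a compact metric space $\mathfrak D$. A *model* consists of a context law $\pi$ and conditional laws $(P_z)$. The forecast $(\widehat P_z)$ is arbitrary and is fixed before calibration.

**Assumption 1.** The calibration data are $n$ independent blocks $(Z_i,D_{i1},\dots,D_{im})$. In each block $Z_i\sim\pi$, and given $Z_i$ the observations are i.i.d. from $P_{Z_i}$.

Write $\mu f=\int f\,d\mu$. Let $\mathcal F$ be a uniformly bounded, equicontinuous class of functions on $\mathfrak D$. For a signed measure $\mu$ of total mass zero, set
$$\|\mu\|=\sup_{f\in\mathcal F}|\mu f|,\qquad \Delta=\max_{d,d'}\|\delta_d-\delta_{d'}\|,$$
and assume $\Delta>0$. The forecast error is $e(z)=\|P_z-\widehat P_z\|$. A *rule* maps the forecast and the data, possibly at random, to a radius $\hat\eta$, and reports
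$$\mathcal P(z)=\{Q:\|Q-\widehat P_z\|\le\hat\eta\}.$$
Fix a coverage level $\alpha\in(0,1)$ and a failure probability $\epsilon\in(0,1/4]$.

**Definition 1 (Validity and Minimax Radius).** A rule is *valid* if, for every forecast and every model, with probability at least $1-\epsilon$,
$$\pi\{z:P_z\in\mathcal P(z)\}\ge\alpha .$$
The *minimax radius* $\psi_{n,m}(r)$ is the infimum of all $t$ for which some valid rule satisfies $\mathbb P(\hat\eta\le t)\ge1-\epsilon$ whenever $\mathbb E\,e(Z)^2\le r^2$.

Validity is thus required for all forecasts, and a small radius only for accurate ones. It is the calibration-conditional form of conformal coverage, and it implies marginal coverage $\alpha(1-\epsilon)$. We do not require rules to be based on ranks. Our lower bounds also apply to ambiguity sets of any other shape, measured by their largest distance from the forecast over all contexts, because the enclosing balls form a valid rule.

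### 3.2. Preliminaries: The Oracle and the One-Observation Barrier

An oracle that knows the model would use
$$\eta^*=\inf\{t:\pi(e\le t)\ge\alpha\}.$$
Validity says that $\hat\eta\ge\eta^*$ with probability at least $1-\epsilon$. Since $\pi(e\ge\eta^*)\ge1-\alpha$,
$$\eta^*\le r/\sqrt{1-\alpha}\qquad\text{whenever }\mathbb E\,e(Z)^2\le r^2. \tag{1}$$
For small $r$ this benchmark is sharp: place all the error on a fraction of contexts just above $1-\alpha$. At the other extreme, the radius $\Delta$ is valid without any data.

**Proposition 1 (One Observation).** For every $n$, $\psi_{n,1}(0)\ge\Delta/2$.

We therefore take $m\ge2$ from now on.

## 4. The Price of an Ambiguity Geometry

### 4.1. The Paired Score

Let $\Phi$ be a continuous map from $\mathfrak D$ into a Hilbert space with norm $|\cdot|$, and let $\Delta_\Phi$ be the diameter of its range. Define
$$S_i=\big\langle\Phi(D_{i1})-\widehat P_{Z_i}\Phi,\ \Phi(D_{i2})-\widehat P_{Z_i}\Phi\big\rangle .$$
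The two residuals are conditionally independent, so $S_i$ has conditional mean $|(P_{Z_i}-\widehat P_{Z_i})\Phi|^2$. With a bar denoting the average over $i\le n$, set
$$\hat\eta^2=\frac{\big(\bar S+\Delta_\Phi^2\sqrt{2\log(1/\epsilon)/n}\,\big)_+}{1-\alpha}. \tag{2}$$

**Proposition 2.** If $\|\mu\|\le|\mu\Phi|$ for all zero-mass $\mu$, then rule (2) is valid. With $r_\Phi^2=\mathbb E|(P_Z-\widehat P_Z)\Phi|^2$, it satisfies
$$\hat\eta\le\frac{r_\Phi+\Delta_\Phi\,(8\log(1/\epsilon)/n)^{1/4}}{\sqrt{1-\alpha}}$$
with probability at least $1-\epsilon$.

### 4.2. Euclidean Distortion Is the Exact Price

**Definition 2 (Distortion).** The *distortion* $\mathfrak c(\mathcal F)\in[1,\infty]$ is the infimum of all $\kappa$ for which some continuous Hilbert-valued $\Phi$ satisfies
$$\|\mu\|\le|\mu\Phi|\le\kappa\|\mu\|\qquad\text{for all zero-mass }\mu. \tag{3}$$

**Theorem 1 (Exact Price of Distribution-Free Calibration).** Let $m\ge2$.

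(i) If $\mathfrak c(\mathcal F)<\infty$, then for all $n$ and $r$,
$$\psi_{n,m}(r)\le\frac{\mathfrak c(\mathcal F)}{\sqrt{1-\alpha}}\Big[r+\Delta\Big(\frac{8\log(1/\epsilon)}{n}\Big)^{1/4}\Big].$$

(ii) Whether or not $\mathfrak c(\mathcal F)$ is finite,
$$\lim_{r\downarrow0}\ \inf_{n\ge1}\ \frac{\psi_{n,m}(r)}{r/\sqrt{1-\alpha}}=\mathfrak c(\mathcal F).$$

(iii) For all $n$, $\psi_{n,m}(0)\ge\frac{\Delta}{3}(nm^2)^{-1/4}$.

The limit in (ii) does not depend on $m$, $\alpha$, or $\epsilon$. A rule may use any function of the $m$ observations, yet it cannot improve on a score that discards all but two. The price is one exactly when $\|\cdot\|$ is the maximum mean discrepancy of a continuous kernel. Part (iii) shows that the term $n^{-1/4}$ is also necessary for fixed $m$.

**Table 1. The price of common ambiguity geometries.**

| Geometry | $\mathfrak c(\mathcal F)$ |
|---|---|
| Maximum mean discrepancy, including an ellipsoid for the mean | $1$ |
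| Linear costs $d^\top x$ over a bounded decision set in $\mathbb R^J$ | at most $\sqrt J$ |
| Box or budget set for the mean, on $[0,1]^J$ | $\sqrt J$ |
| Total variation on $K$ outcomes | between $\sqrt{\lfloor K/2\rfloor}$ and $\sqrt{K-1}$ |
| 1-Wasserstein on $[0,1]^J$ | $\infty$ |

The entries follow from two classical facts: a $K$-dimensional normed space has distortion at most $\sqrt K$ (John's theorem), and $\ell_1^K$ and $\ell_\infty^K$ attain this value. In the fourth row, disjoint pairs of outcomes span a copy of $\ell_1^{\lfloor K/2\rfloor}$. In the last, differences of consecutive point masses on a segment span a copy of $\ell_1^K$ for every $K$.

## 5. Wasserstein Ambiguity Sets: Minimax Radius and Optimal Calibration

Let $\mathfrak D=[0,1]^J$ with the maximum norm, and let $\mathcal F$ be the 1-Lipschitz functions vanishing at the origin. Then $\|P-Q\|=W_1(P,Q)$. By Theorem 1, no fixed $m$ allows a radius proportional to $r$. We now find what is achievable.

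### 5.1. The Minimax Radius

Define
$$\varphi_m(r)=\min\Big\{r^{2/(J+1)},\ \big(r\,m^{-1+1/J}\big)^{1/J}\Big\},\qquad L=\min\{m,\lceil\log_2(4nm)\rceil\}.$$

**Theorem 2 (Minimax Wasserstein Radius).** Let $J\ge5$. There are constants $c,C>0$, depending only on $(J,\alpha,\epsilon)$, such that for all $m\ge2$, $n\ge8\log(2/\epsilon)/(1-\alpha)$, and $r\in[0,1]$,
$$c\big[r+(nm^2)^{-1/J}+L^{-4/J}\varphi_m(r)\big]\ \le\ \psi_{n,m}(r)\ \le\ C\big[r+(nm^2)^{-1/J}+\varphi_m(r)\big].$$
The factor $L^{-4/J}$ can be omitted when $m\le c\log(1/r)$. The upper bound is attained by rule (7) below, which does not use $r$. In particular, for every fixed $m\ge2$,
$$\psi_{n,m}(r)\asymp n^{-1/J}+r^{2/(J+1)}.$$

For a perfect forecast, pairs give the radius $n^{-1/J}$. This is the order of the classical Wasserstein radius for $n$ samples from a single law, although here the laws at different contexts may be unrelated. Table 2 describes the remaining terms.

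**Table 2. The part of the radius due to forecast error, up to the factor $L^{4/J}$.**

| Observations per context | Radius |
|---|---|
| $2\le m\le r^{-J/(J+1)}$ | $r^{2/(J+1)}$ |
| $r^{-J/(J+1)}\le m\le r^{-J}$ | $r^{1/J}m^{-(J-1)/J^2}$ |
| $m\ge r^{-J}$ | $r$, the oracle order |

The exponent $2/(J+1)$ has a simple source. Starting from the uniform law, a transport budget $r$ can collapse a small cube of mass $t=r^{J/(J+1)}$ to a point. Two observations then coincide with probability $t^2$. The same coincidence rate arises from a law with $t^{-2}$ scattered atoms, whose distance from the uniform law has order $t^{2/J}=r^{2/(J+1)}$. The lower bound makes two such explanations indistinguishable. The upper bound shows that no forecast is worse than the uniform one.

### 5.2. A Multiscale Paired Score

A *scale* is a number $\ell\in\{1,\frac12,\frac14,\dots\}$. On the grid $G_\ell=(\ell\mathbb Z)^J\cap[0,1]^J$, the functions
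$$\phi_g(d)=\prod_{j=1}^J\big(1-|d_j-g_j|/\ell\big)_+,\qquad g\in G_\ell,$$
form a partition of unity. Let $R_\ell P=\sum_g(P\phi_g)\delta_g$ be the rounding of $P$ to this grid, and put $R_2P=\delta_0$. Let $B(g,s)$ denote the closed ball of radius $s$. For a forecast $\widehat P$ and a parameter $\rho\in(0,1]$, define $q_g=\widehat P\phi_g$ and
$$b_g=\ell^J+q_g+\sum_{\text{scales }s\in[\ell,\rho]}\frac{\ell^J}{s\rho^{J-1}}\,\widehat P\big(B(g,3s)\big). \tag{4}$$
The last term is large where the forecast has much mass nearby, that is, where cheap transport can create a spike. Dividing by $b_g$ discounts these spikes, while the total weight stays bounded.

**Proposition 3 (Transport Inequality).** Let $J\ge2$, and let $P,\widehat P$ be any probability measures on $[0,1]^J$. Put $u_g=P\phi_g-q_g$ and $\lambda=\max\{1,\rho/\ell\}^J$. Then $\sum_gb_g\le3\cdot7^J$ and
$$\sum_{g\in G_\ell}\min\Big\{\frac{u_g^2}{b_g},\ \lambda|u_g|\Big\}\le(8J+4)\,\frac{\lambda\,W_1(P,\widehat P)}{\max\{\rho,\ell\}}. \tag{5}$$

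The rule has three steps.

*Resolutions.* Let $h_0$ and $h_1$ be the largest scales not exceeding $(nm^2)^{-1/J}$ and $m^{-1/J}$, respectively. For each scale $h\in[h_0,h_1]$, set
$$\rho_h=\min\{\sqrt h,h_1\},\qquad r_h=h^J\rho_h^{1-J}.$$
Let $\ell_h$ be the smallest integer power of two that is at least $\min\{2,h^2/r_h\}$. Since $\rho_h\ge h$, we have $h\le\ell_h\le2$.

*Scores.* From block $i$, form empirical measures $\widetilde P_i^1,\widetilde P_i^2,\widetilde P_i^3$ of three disjoint groups of $m_0=\lfloor m/3\rfloor$ observations. If $m=2$, take $m_0=1$ and $\widetilde P_i^3=0$. For $h\le\ell<\ell_h$, compute $q_g$ and $b_g$ from $\widehat P_{Z_i}$ and $\rho_h$, and set
$$S_i^{h,\ell}=\sum_{g\in G_\ell}\frac{(\widetilde P_i^1\phi_g-q_g)(\widetilde P_i^2\phi_g-q_g)}{b_g+\widetilde P_i^3\phi_g},\qquad V_i^h=W_1\big(R_{\ell_h}\widetilde P_i^1,R_{\ell_h}\widehat P_{Z_i}\big). \tag{6}$$

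*Radius.* With a constant $C_0=C_0(J,\alpha,\epsilon)$ fixed in the proof, report
$$\hat\eta=C_0\min_{h_0\le h\le h_1}U_h,\qquad U_h=h+\bar V^h+\sum_{h\le\ell<\ell_h}\ell\sqrt{(\bar S^{h,\ell})_+}. \tag{7}$$

## 6. Applications

### 6.1. Robust Optimization and Robust Satisficing

Let $a(x,d)$ be the cost of decision $x$, bounded and measurable in $d$. Define the full-information and robust values
$$V^*(z)=\inf_xP_za(x,\cdot),\qquad \widehat V(z)=\inf_x\sup_{Q\in\mathcal P(z)}Qa(x,\cdot).$$

**Corollary 1 (Decision Certificates).** Use any valid rule. With probability at least $1-\epsilon$, both statements below hold on a set of contexts of $\pi$-probability at least $\alpha$.

(i) If each $a(x,\cdot)$ belongs to $\mathcal F$ up to an additive constant and $\hat x$ attains $\widehat V(z)$, then
$$V^*(z)\le P_za(\hat x,\cdot)\le\widehat V(z)\le V^*(z)+2\hat\eta .$$

(ii) Suppose a decision $x$, target $\tau$, and fragility $k\ge0$ satisfy $Qa(x,\cdot)-\tau\le k\|Q-\widehat P_z\|$ for all laws $Q$. Then $P_za(x,\cdot)\le\tau+k\hat\eta$.

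The hypothesis in (ii) is the robust satisficing constraint of Long et al. (2023), centered at the forecast. The conclusion has the form of the target certificate of Zhao et al. (2026). Their radius reflects the spread of the realized parameter, because they bound realized cost. Ours bounds conditional expected cost, and under the rules above it vanishes as $n\to\infty$ and $r\to0$.

The lower bounds persist if one asks only for a regret certificate. They all use a constant forecast $P_0$. Consider the decisions $x\in\{0\}\cup\mathcal F\cup(-\mathcal F)$ with costs $a(x,d)=x(d)-P_0x$. Decision $0$ is optimal under the forecast, and its regret is exactly $e(z)$. Certifying that regret is the problem of Definition 1.

### 6.2. Multiperiod Inventory

For a specific cost structure, one can do better than protecting all Lipschitz costs.

**Example 1.** Consider the inventory costs of Zhao et al. (2026), with $J$ periods and demands $d\in[0,1]^J$. Apart from procurement, the cost is a sum over $j$ of $\beta$-Lipschitz functions of cumulative demand $A_j(d)=d_1+\dots+d_j$. Here $\beta$ is the larger of the unit holding and shortage costs. Let $\mathcal F$ be this family of costs, centered at $d=0$, and take
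$$\Phi(d)=\beta J\,\big(\mathbf 1\{A_j(d)\le\cdot\}\big)_{j\le J}\in L^2([0,J])^J .$$
Rule (2) is then valid. If the root-mean-square Wasserstein error is at most $r$, then with probability at least $1-\epsilon$,
$$\hat\eta\le\frac{\beta J^2}{\sqrt{1-\alpha}}\Big[\sqrt r+\big(8\log(1/\epsilon)/n\big)^{1/4}\Big].$$
For a seven-day horizon, the order is $r^{1/2}+n^{-1/4}$. The best possible Wasserstein ball has order $r^{1/4}+n^{-1/7}$.

## 7. Concluding Remarks

Two observations per context are necessary and sufficient for a distribution-free ambiguity ball that shrinks to an accurate forecast, in the geometries studied here. The remaining price is the Euclidean distortion when that is finite, and a change of exponent for Wasserstein balls. Our rules use a context only through its forecast. They therefore also cover latent instance-specific laws, provided that the observations in a block share the latent state.

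Three questions remain. Theorem 2 leaves a gap of $L^{4/J}$ when $m$ is large, and we do not know which side is tight. For $J\le4$, Theorem 1 shows that the Wasserstein price is infinite, but we have not determined the rate. Finally, the guarantees assume conditionally independent repetitions and a radius common to all contexts. Approximate repetitions and context-dependent radii would widen their use, as would better constants in (7), which we have not optimized.

## Appendix A. Proofs

### A.1. Proofs for Section 3

A *prior* $\Pi$ is the law of a random probability measure $Q$ on $\mathfrak D$. Its *block law* is $\mathsf M(\Pi)=\int Q^{\otimes m}\,d\Pi(Q)$. Every lower bound uses the following reduction.

**Lemma A.1.** Let $P_0$ be a law and let $\Pi_0,\Pi_1$ be priors such that

- (a) $\mathbb E_{\Pi_0}\|Q-P_0\|^2<r^2$, or $\Pi_0$ is concentrated at $P_0$;
- (b) $\Pi_1(\|Q-P_0\|\ge t)>1-\alpha$;
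- (c) $\mathrm{TV}\big(\mathsf M(\Pi_0)^{\otimes n},\mathsf M(\Pi_1)^{\otimes n}\big)\le1/4$.

Then $\psi_{n,m}(r)\ge t$.

*Proof of Lemma A.1.* Take the constant forecast $P_0$, and let $\pi$ be uniform on $R$ distinct contexts. In experiment $j\in\{0,1\}$, draw the $R$ conditional laws independently from $\Pi_j$ and then draw the data. Let $R\to\infty$. By the law of large numbers, with probability tending to one, the model has $\mathbb E\,e(Z)^2\le r^2$ in experiment 0 and $\eta^*\ge t$ in experiment 1.

If $\psi_{n,m}(r)<t$, some valid rule therefore gives the event $\{\hat\eta<t\}$ probability at least $1-\epsilon-o(1)$ in experiment 0 and at most $\epsilon+o(1)$ in experiment 1. However, the contexts have the same law in both experiments. Given distinct contexts, the outcomes have law $\mathsf M(\Pi_j)^{\otimes n}$. The two data laws are thus within $1/4+n^2/R$ in total variation. This contradicts $1-2\epsilon\ge1/2$. ∎

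*Proof of Proposition 1.* Choose $d,d'$ attaining $\Delta$, and let $P_0=(\delta_d+\delta_{d'})/2$. Let $\Pi_0$ be concentrated at $P_0$, and let $\Pi_1$ be uniform on $\{\delta_d,\delta_{d'}\}$. For $m=1$ the block laws agree. Apply Lemma A.1 with $t=\Delta/2$. ∎

### A.2. Proofs for Section 4

*Proof of Proposition 2.* The scores are i.i.d., with $|S_i|\le\Delta_\Phi^2$. By (1),
$$\mathbb ES_i=r_\Phi^2\ge\mathbb E\,e(Z)^2\ge(1-\alpha)(\eta^*)^2 .$$
Let $t=\Delta_\Phi^2\sqrt{2\log(1/\epsilon)/n}$. By Hoeffding's inequality, each of the events $\bar S\ge r_\Phi^2-t$ and $\bar S\le r_\Phi^2+t$ has probability at least $1-\epsilon$. The first gives $\hat\eta\ge\eta^*$. The second gives $\sqrt{1-\alpha}\,\hat\eta\le r_\Phi+\sqrt{2t}$. ∎

*Proof of Theorem 1.* We use two lemmas. The first is a form of the Lindenstrauss–Pełczyński criterion.

**Lemma A.2.** For each $\kappa>0$, exactly one of the following holds.

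- (a) Some continuous $\Phi$ satisfies (3).
- (b) There are finite families $(\mu_i)$ and $(\nu_j)$ of finitely supported zero-mass measures with
$$\sum_i\mu_i\otimes\mu_i=\sum_j\nu_j\otimes\nu_j,\qquad \sum_j\|\nu_j\|^2>\kappa^2\sum_i\|\mu_i\|^2 .$$

In particular, a finite $\mathfrak c(\mathcal F)$ is attained.

*Proof of Lemma A.2.* The tensor identity gives $\sum_i|\mu_i\Phi|^2=\sum_j|\nu_j\Phi|^2$, so (a) excludes (b).

Suppose (b) fails. On the span of the tensors $\mu\otimes\mu$, with $\mu$ finitely supported and of mass zero, define
$$\vartheta(T)=\inf\Big\{\kappa^2\sum_i\|\mu_i\|^2-\sum_j\|\nu_j\|^2:\ T=\sum_i\mu_i\otimes\mu_i-\sum_j\nu_j\otimes\nu_j\Big\}.$$
This functional is subadditive and positively homogeneous. Failure of (b) gives $\vartheta(0)=0$, so $\vartheta(T)\ge-\vartheta(-T)>-\infty$. By the Hahn–Banach theorem there is a linear functional $A\le\vartheta$. Evaluating it at $\pm\mu\otimes\mu$ gives
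$$\|\mu\|^2\le A(\mu\otimes\mu)\le\kappa^2\|\mu\|^2 .$$
Form the Hilbert space of this quadratic form, fix $d_0$, and let $\Phi(d)$ be the class of $\delta_d-\delta_{d_0}$. Then (3) holds for finitely supported $\mu$, and $\Phi$ is continuous because $\mathcal F$ is equicontinuous. Moving a general $\mu$ onto successively finer finite nets extends (3) to it.

The set of $\kappa$ satisfying (b) is open, which proves the last claim. ∎

The second lemma turns nearly equal block laws into equal ones. This is what makes the lower bound hold for all $n$.

**Lemma A.3.** If $\mathrm{TV}(\mathsf M(\Pi_0'),\mathsf M(\Pi_1'))\le\zeta$, there are priors $\Pi_0'',\Pi_1''$ and a weight $\omega\le(2e)^m\zeta$ such that the priors $\Pi_j=(1-\omega)\Pi_j'+\omega\Pi_j''$ have equal block laws.

*Proof of Lemma A.3.* For points $d_1,\dots,d_m$ and a nonempty $A\subseteq\{1,\dots,m\}$, let $Q_A$ be the empirical measure of $(d_i)_{i\in A}$. By inclusion–exclusion, the symmetrization of $\delta_{d_1}\otimes\dots\otimes\delta_{d_m}$ equals
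$$\frac1{m!}\sum_A(-1)^{m-|A|}|A|^m\,Q_A^{\otimes m}.$$
The absolute coefficients sum to at most $2^mm^m/m!\le(2e)^m$.

Integrate this identity against the symmetric signed measure $\mathsf M(\Pi_0')-\mathsf M(\Pi_1')$. We obtain a signed measure $\gamma$ on laws, of variation norm at most $2\zeta(2e)^m$, with
$$\int Q^{\otimes m}d\gamma=\mathsf M(\Pi_0')-\mathsf M(\Pi_1').$$
Its total mass is zero, so $\gamma^+$ and $\gamma^-$ have a common mass $\omega'\le(2e)^m\zeta$. Take $\Pi_0=(\Pi_0'+\gamma^-)/(1+\omega')$ and $\Pi_1=(\Pi_1'+\gamma^+)/(1+\omega')$. ∎

*Part (i).* Apply Proposition 2 to a map attaining $\mathfrak c(\mathcal F)$. Then $r_\Phi\le\mathfrak c(\mathcal F)r$ and $\Delta_\Phi\le\mathfrak c(\mathcal F)\Delta$.

*Part (ii).* The upper bound follows from (i). For the lower bound, fix $0<\kappa<\mathfrak c(\mathcal F)$ and take the families of Lemma A.2(b), with $I$ measures $\mu_i$. Put
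$$a_0=\frac1I\sum_i\|\mu_i\|^2,\qquad a_1=\frac1I\sum_j\|\nu_j\|^2>\kappa^2a_0 .$$
The tensor identity forces the two families to have the same span, so $a_0>0$. Let $P_0$ be uniform on the union of their supports.

Fix $\beta\in(1-\alpha,1)$. Choose positive weights $p_j$ with sum at most one, such that $p_j=\beta\|\nu_j\|^2/(Ia_1)$ whenever $\|\nu_j\|>0$. For small $t>0$, define two priors.

- Under $\Pi_0'$, $Q=P_0\pm t\mu_i$ with probability $1/(2I)$ each.
- Under $\Pi_1'$, $Q=P_0\pm t\nu_j/\sqrt{Ip_j}$ with probability $p_j/2$ each, and $Q=P_0$ otherwise.

Under $\Pi_0'$, the mean squared error is $t^2a_0$. Under $\Pi_1'$, the error equals $t\sqrt{a_1/\beta}$ with probability $\beta$.

Expand the block laws in powers of $t$. Odd powers vanish by symmetry, and the quadratic terms agree by the tensor identity. The block laws are therefore $O(t^4)$ apart. Lemma A.3 gives priors with equal block laws such that
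$$\mathbb E_{\Pi_0}\|Q-P_0\|^2\le t^2a_0+O(t^4),\qquad \Pi_1\big(\|Q-P_0\|\ge t\sqrt{a_1/\beta}\big)\ge\beta-O(t^4).$$
Fix $\theta\in(0,1)$ and take $t=\theta r/\sqrt{a_0}$. For all small $r$ and all $n$, Lemma A.1 yields $\psi_{n,m}(r)\ge\theta\kappa r/\sqrt\beta$. Let $r\downarrow0$, and then let $\theta\uparrow1$, $\beta\downarrow1-\alpha$, and $\kappa\uparrow\mathfrak c(\mathcal F)$.

*Part (iii).* Take $d,d',P_0,\Pi_0$ as in the proof of Proposition 1. Let $\Pi_1$ be uniform on $P_0\pm t(\delta_d-\delta_{d'})/2$, where $t^4=1/(4nm^2)$. Then
$$1+\chi^2\big(\mathsf M(\Pi_1)\,\|\,\mathsf M(\Pi_0)\big)=\tfrac12\big[(1+t^2)^m+(1-t^2)^m\big]\le\cosh(mt^2)\le e^{m^2t^4/2}.$$
The $n$-fold products are thus within $\frac12(e^{1/8}-1)^{1/2}<1/4$ in total variation. The error under $\Pi_1$ is $t\Delta/2\ge\frac\Delta3(nm^2)^{-1/4}$, and Lemma A.1 applies. ∎

### A.3. Proofs for Section 5

Here $c$ and $C$ denote positive constants depending only on $(J,\alpha,\epsilon)$. We use the following properties of multilinear interpolation.

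- The grid satisfies $|G_\ell|\le(2/\ell)^J$, and $\phi_g$ vanishes outside $B(g,\ell)$.
- The function $\sum_g\theta_g\phi_g$ has Lipschitz constant at most $2J\max_g|\theta_g|/\ell$.
- If $f$ is 1-Lipschitz, then $I_\ell f=\sum_gf(g)\phi_g$ is $J$-Lipschitz and is uniformly within $\ell$ of $f$.

Both Lipschitz bounds hold because each partial derivative is an average of difference quotients along grid edges. Put $I_2f=f(0)$. Since $(R_\ell P)f=P(I_\ell f)$, we have $W_1(R_\ell P,R_\ell Q)\le JW_1(P,Q)$.

*Proof of Proposition 3.* A point lies in at most $(7s/\ell)^J$ of the balls $B(g,3s)$ when $s\ge\ell$. Hence
$$\sum_gb_g\le2^J+1+7^J\sum_{s\le\rho}(s/\rho)^{J-1}\le3\cdot7^J .$$
Let $W=W_1(P,\widehat P)$, and let $H$ be the left side of (5). If $\ell\ge\rho$, then $\lambda=1$, and testing against $\sum_g\operatorname{sign}(u_g)\phi_g$ gives $H\le\sum_g|u_g|\le2JW/\ell$.

Now let $\ell<\rho$. Put $\theta_g=\operatorname{sign}(u_g)\min\{|u_g|/b_g,\lambda\}$, so that
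$$H=\sum_g\theta_gu_g\ge\sum_g\theta_g^2b_g .$$
Let $k=2\lambda/\rho$, and call $g$ *large* if $|\theta_g|>k\ell$. The other nodes define a $2Jk$-Lipschitz function, so they contribute at most $2JkW$ to $H$.

Since $k\ell=2(\rho/\ell)^{J-1}>1$, a large node has $|u_g|>b_g\ge q_g$. As $u_g\ge-q_g$, both $u_g$ and $\theta_g$ are positive. Define
$$F(d)=\max_{g\text{ large}}\big(\theta_g-k(\|d-g\|_\infty-\ell)_+\big)_+ ,$$
with $F=0$ if there is no large node. This function is $k$-Lipschitz and dominates $\sum_{g\text{ large}}\theta_g\phi_g$. Therefore
$$\sum_{g\text{ large}}\theta_gu_g\le PF\le kW+\widehat PF\le kW+\sum_{g\text{ large}}\theta_g\,\widehat P\big(B(g,\ell+\theta_g/k)\big).$$
For a large node, choose the scale $s$ with $s\le\theta_g/k<2s$. Then $\ell\le s\le\rho$ and $\ell+\theta_g/k\le3s$. By (4),
$$\widehat P\big(B(g,3s)\big)\le b_g\,s\,\lambda/\rho=b_gsk/2\le b_g\theta_g/2 .$$
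Thus $H\le(2J+1)kW+H/2$, which is (5). ∎

*Proof of Theorem 2, upper bound.* In block $i$, for given $(h,\ell)$, write
$$p_g=P_{Z_i}\phi_g,\qquad u_g=p_g-q_g,\qquad w_g=b_g+\widetilde P_i^3\phi_g .$$
Define
$$X_i^{h,\ell}=\sum_g\frac{u_g^2}{w_g},\qquad \xi_i^h=W_1\big(R_{\ell_h}\widetilde P_i^1,R_{\ell_h}P_{Z_i}\big),\qquad \bar e=\frac1n\sum_ie(Z_i).$$
Let $\mathcal G$ be generated by the contexts and the third groups. Note that $m_0\ge m/5$.

**Step 1: A deterministic bound.** For 1-Lipschitz $f$, write
$$f=I_{\ell_h}f+\sum_{h\le\ell<\ell_h}(I_\ell f-I_{2\ell}f)+(f-I_hf).$$
The function $I_\ell f-I_{2\ell}f$ is a combination of the $\phi_g$, $g\in G_\ell$, with coefficients at most $2\ell$ in absolute value. Since $\sum_gw_g\le C$, the Cauchy–Schwarz inequality gives $\sum_g|u_g|\le C(X_i^{h,\ell})^{1/2}$. Integrate the decomposition against $P_{Z_i}-\widehat P_{Z_i}$, take the supremum over $f$, and average over $i$ using Jensen's inequality. This yields
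$$\bar e\le2h+\bar V^h+\bar\xi^h+C\sum_{h\le\ell<\ell_h}\ell\sqrt{\bar X^{h,\ell}} . \tag{A.1}$$

**Step 2: Sampling error at the coarse scale.** We claim that
$$\mathbb E\,\bar\xi^h\le Ch^2/h_1 . \tag{A.2}$$
If $\ell_h=2$, the left side is zero. This covers the case $\rho_h=\sqrt h$, because then $h^2/r_h=h^{(3-J)/2}\ge1/h\ge2$.

Otherwise $\rho_h=h_1$ and $\ell_h\ge h^2/r_h=h_1x^{2-J}$, where $x=h/h_1\le1$. At any scale $\ell$, we have $\operatorname{Var}(\widetilde P_i^1\phi_g\mid Z_i)\le p_g/m_0$, so $\mathbb E\sum_g|\widetilde P_i^1\phi_g-p_g|\le(|G_\ell|/m_0)^{1/2}$. Telescoping $I_{\ell_h}f$ over the scales $\ell\ge\ell_h$ gives
$$\mathbb E\,\bar\xi^h\le C\ell_h^{1-J/2}m^{-1/2}\le Ch_1x^{(J-2)^2/2}\le Ch_1x^2 .$$
This proves (A.2).

**Step 3: Fluctuation of the paired scores.** Drop the superscripts $h,\ell$, and put $K=\ell^{-J}$ and $v_g=u_g/\sqrt{w_g}$. Given $\mathcal G$, we can write $S_i=\langle v+\varepsilon_1,v+\varepsilon_2\rangle$, where $\varepsilon_1,\varepsilon_2$ are independent and centered. Because $(\sum_g\theta_g\phi_g)^2\le\sum_g\theta_g^2\phi_g$, their common covariance satisfies
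$$\Gamma\preceq m_0^{-1}\operatorname{diag}(p_g/w_g).$$
Since $w_g\ge\max\{q_g,1/K\}$, we also have $p_g/w_g\le1+\sqrt K|v_g|$. Hence $\mathbb E[S_i\mid\mathcal G]=X_i$ and
$$\operatorname{Var}(S_i\mid\mathcal G)=2v^\top\Gamma v+\operatorname{tr}\Gamma^2\le C\Big[\frac{X_i+\sqrt K X_i^{3/2}}{m}+\frac{K(1+X_i)}{m^2}\Big].$$
Let $\sigma_\ell=(K/(nm^2))^{1/2}$. Then $1/(nm)\le\sigma_\ell\le(2h_0/\ell)^{J/2}\le C$. The blocks are conditionally independent and $\sum_iX_i^{3/2}\le(n\bar X)^{3/2}$, so
$$\operatorname{Var}(\bar S\mid\mathcal G)\le C\big(\sigma_\ell^2+\sigma_\ell\bar X+\sigma_\ell\bar X^{3/2}\big).$$
For $\gamma\in(0,1]$ and $y=\sigma_\ell/\gamma$, Young's inequality now gives
$$\big(\operatorname{Var}(\bar S\mid\mathcal G)/\gamma\big)^{1/2}\le\bar X/2+C(y+y^2). \tag{A.3}$$

**Step 4: Validity.** Take $\gamma_\ell=(\epsilon/160)(h_0/\ell)^{1/4}$. As $J\ge5$, we have $y\le C(h_0/\ell)^{9/4}\le C$. By Chebyshev's inequality and (A.3),
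$$\bar X^{h,\ell}\le2(\bar S^{h,\ell})_++C(h_0/\ell)^{9/4}$$
except with probability $\gamma_\ell$. The scale $\ell=2^jh_0$ is used by at most $j+1$ values of $h$, and $\sum_{j\ge0}(j+1)2^{-j/4}<40$. These bounds therefore hold together except with probability $\epsilon/4$.

By (A.2) and Markov's inequality, $\bar\xi^h\le Ch$ except with probability $\epsilon h/(8h_1)$. These probabilities sum to at most $\epsilon/4$. On the intersection of the good events, (A.1) and $\sum_{\ell\ge h_0}\ell(h_0/\ell)^{9/8}\le Ch_0$ give
$$\bar e\le C_1\min_hU_h$$
for a constant $C_1$.

Finally, $\pi(e\ge\eta^*)\ge1-\alpha$. By the Chernoff bound, at least $(1-\alpha)n/2$ calibration contexts have $e(Z_i)\ge\eta^*$, except with probability $e^{-(1-\alpha)n/8}\le\epsilon/2$. In that case $\eta^*\le2\bar e/(1-\alpha)$. Rule (7) is therefore valid with $C_0=2C_1/(1-\alpha)$. No accuracy assumption has been used so far.

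**Step 5: Mean of the scores for an accurate forecast.** Suppose $\mathbb E\,e(Z)^2\le r_h^2$. We claim that
$$\mathbb E\,X_i^{h,\ell}\le C\big[(h/\ell)^J+r_h/\ell\big]. \tag{A.4}$$
Apply Proposition 3 in block $i$ with $\rho=\rho_h$, and let $H$ be the left side of (5). Then $\mathbb EH\le C(h/\ell)^J$ if $\ell\le\rho_h$, and $\mathbb EH\le Cr_h/\ell$ otherwise.

Nodes with $|u_g|\le\lambda b_g$ contribute at most $H$ to $X_i^{h,\ell}$. Call the other nodes *heavy*. They satisfy $0<u_g\le p_g$ and
$$\sum_{g\text{ heavy}}u_g\le H/\lambda\le Ce(Z_i)/\rho_h .$$

If $\rho_h=\sqrt h$, the heavy nodes contribute at most $\ell^{-J}(\sum_{\text{heavy}}u_g)^2$. This has mean at most $C\ell^{-J}r_h^2/\rho_h^2=C(h/\ell)^J$.

If $\rho_h=h_1$ and $m\ge3$, Chebyshev's inequality gives $\mathbb P(\widetilde P_i^3\phi_g<p_g/2\mid Z_i)\le4/(m_0p_g)$. For a heavy node,
$$\mathbb E\big[u_g^2/w_g\mid Z_i\big]\le u_g\big(2+4\ell^{-J}/m_0\big)\le C\lambda u_g ,$$
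where we used $1/m\le(2h_1)^J$. The same bound holds for $m=2$, since $u_g^2/w_g\le u_g\ell^{-J}$. The heavy nodes thus contribute at most $CH$ in conditional mean. This proves (A.4).

**Step 6: Size of the radius.** Suppose $\mathbb E\,e(Z)^2\le r^2$. Let $h$ be the smallest scale in $[h_0,h_1]$ with $h\ge\varphi_m(r)$, or let $h=h_1$ if there is none. In both cases $h\le h_0+2\varphi_m(r)$, and (A.2) gives $\mathbb E\bar V^h\le Jr+Ch$.

If $h=h_1$, then $\ell_h=h$ and the sum in $U_h$ is empty. Otherwise $h\ge\varphi_m(r)$, which implies
$$r\le\max\{h^{(J+1)/2},h^Jm^{1-1/J}\}\le r_h .$$
By (A.3) with $\gamma=1$, we have $\mathbb E(\bar S^{h,\ell})_+\le C(\mathbb E\bar X^{h,\ell}+\sigma_\ell)$. By (A.4), the sum in $U_h$ has mean at most
$$C\sum_{h\le\ell<\ell_h}\Big[\ell(h/\ell)^{J/2}+\sqrt{r_h\ell}+\ell(h_0/\ell)^{J/4}\Big]\le Ch .$$
Here all three series are geometric, $J>4$, and every scale in the sum is below $h^2/r_h$. Thus $\mathbb E\hat\eta\le C(r+h)$, and Markov's inequality completes the upper bound. ∎

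*Proof of Theorem 2, lower bound.* We may assume $r>0$ except in Step 2.

**Step 1: The term $r$.** Apply Lemma A.1 with $P_0=\delta_0$ and both priors concentrated at a point mass at distance $r/2$ from the origin.

**Step 2: The term $(nm^2)^{-1/J}$.** Consider a cube of side $s$ and at most $M$ points in it. The fraction of the cube within distance $\tau s$ of these points or of its boundary is at most $M(2\tau)^J+2J\tau$. This is at most $1/2$ for $\tau=M^{-1/J}/(8J)$. Hence
$$\text{the mean distance to the points and the boundary is at least } sM^{-1/J}/(16J). \tag{A.5}$$

From now on, $P_0$ is uniform on $[0,1]^J$. Let $\Pi_0$ be concentrated at $P_0$. Under $\Pi_1$, let $Q$ be the empirical measure of $M=2nm^2$ independent uniform points. A block from $\mathsf M(\Pi_1)$ is an independent uniform sample unless it selects the same point twice. So the distance in Lemma A.1(c) is at most $n\binom m2/M\le1/4$. By (A.5), $W_1(Q,P_0)\ge cM^{-1/J}$ always, and Lemma A.1 applies.

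**Step 3: Matching moments.** The next lemma uses the discretization argument of Ehlich and Zeller (1964).

**Lemma A.4.** Let $L\ge1$ and $M\ge2L^2$ be integers, and put $p=4L^4/M$. There are finitely supported laws $\nu_0,\nu_1$ on $\{0,1,\frac12,\frac13,\dots\}$ that have equal moments up to order $L$ and satisfy $\nu_0\{0\}\ge1-p$ and $\nu_1\{1/M\}\ge1-p$.

*Proof of Lemma A.4.* Put $x_0=1/(2L^2)$ and $\mathcal N=\{0\}\cup\{1/j:2L^2\le j\le4L^4\}$. Every point of $[0,x_0]$ is within $x_0^2/2$ of $\mathcal N$.

Let $f$ be a polynomial of degree at most $L$ with $|f|\le1$ on $\mathcal N$, and let $A=\max_{[0,x_0]}|f|$. Markov's inequality for polynomials gives $|f'|\le2L^2A/x_0=4L^4A$ on $[0,x_0]$. Hence $A\le1+A/2$, so $A\le2$ and
$$|f(1/M)-f(0)|\le8L^4/M=2p .$$
By the Hahn–Banach theorem, some signed measure $\nu$ on $\mathcal N$, of variation norm at most $2p$, satisfies $\nu f=f(1/M)-f(0)$ for all polynomials of degree at most $L$. Taking $f=1$ shows that $\nu^+$ and $\nu^-$ have a common mass $p'\le p$. Set $\nu_0=(\delta_0+\nu^+)/(1+p')$ and $\nu_1=(\delta_{1/M}+\nu^-)/(1+p')$. ∎

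**Step 4: The priors.** If $r>m^{-1/J}$, then $\varphi_m(r)\le r$ and Step 1 suffices. Otherwise set
$$N_0=\max\{m,r^{-J/(J+1)}\},\qquad N=\lceil N_0^{1/J}\rceil^J,\qquad y=rN_0^{1/J},\qquad M=\Big\lceil\frac{16L^4}{\alpha y}\Big\rceil .$$
Then $N_0\le N\le2^JN_0$, $1/N_0\le y\le1$, $p\le\alpha y/4$, and $(y/N_0)^{1/J}=\varphi_m(r)$.

Partition $[0,1]^J$ into $N$ congruent cubes. Under $\Pi_j$, each cube $E$ independently draws a label $x\sim\nu_j$. If $x=0$, let $Q_E$ be uniform on $E$. Otherwise let $Q_E$ be the empirical measure of $1/x$ independent uniform points of $E$. Put $Q=N^{-1}\sum_EQ_E$.

Under $\Pi_0$, each cube with a nonzero label costs at most $N^{-1-1/J}$ to transport. The number of such cubes is binomial with success probability at most $p$. Therefore
$$\mathbb E_{\Pi_0}W_1(Q,P_0)^2\le(p^2+p/N)N^{-2/J}\le\tfrac5{16}\,r^2 . \tag{A.6}$$

Under $\Pi_1$, at least half of the cubes have label $1/M$, with probability at least $1-2p\ge1-\alpha/2$. Let $f$ be the distance to the union of their atoms, their boundaries, and all other cubes. Then $f$ is 1-Lipschitz and $Qf=0$. By (A.5),
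$$\Pi_1\big(W_1(Q,P_0)\ge t\big)\ge1-\alpha/2,\qquad t=\frac{(NM)^{-1/J}}{32J}\ge cL^{-4/J}\varphi_m(r). \tag{A.7}$$

**Step 5: Indistinguishability.** Under either prior, the $m$ observations choose their cubes independently and uniformly. Given these choices, different cubes generate their observations independently. If a cube with label $x$ receives $k$ observations, their law is
$$\sum_{\mathcal S}x^{k-|\mathcal S|}\prod_{i=0}^{|\mathcal S|-1}(1-ix)\ \upsilon_{\mathcal S}.$$
Here $\mathcal S$ ranges over the partitions of $\{1,\dots,k\}$. The law $\upsilon_{\mathcal S}$ is that of a tuple that is constant on each part, with independent uniform values on different parts. The formula also holds at $x=0$, and it is a polynomial in $x$ of degree less than $k$.

By Lemma A.4, the two block laws agree conditionally whenever no cube receives more than $L$ observations. If $L=m$, they are equal. Otherwise $L=\lceil\log_2(4nm)\rceil$, and since $N\ge m$,
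$$\mathrm{TV}\big(\mathsf M(\Pi_0),\mathsf M(\Pi_1)\big)\le N\binom m{L+1}N^{-L-1}\le\frac m{(L+1)!}\le\frac m{2^L}\le\frac1{4n}.$$
Lemma A.1, with (A.6) and (A.7), gives $\psi_{n,m}(r)\ge cL^{-4/J}\varphi_m(r)$.

**Step 6: Removing $L$ when $m\le c\log(1/r)$.** Run Steps 4 and 5 with $3$ in place of $L$. The block laws are then within
$$m^4N^{-3}\le m^4r^{3J/(J+1)}\le m^4r^{5/2}$$
in total variation. Lemma A.3 makes them equal, at a weight $\omega\le(2e)^mm^4r^{5/2}$. If $2\le m\le c\log(1/r)$ with $c$ small enough, then $\omega\le\alpha r^2/4$.

Since $W_1\le1$, the modified $\Pi_0$ has mean squared error at most $9r^2/16$. The modified $\Pi_1$ gives the event in (A.7) probability at least $1-3\alpha/4$. Lemma A.1 now gives $\psi_{n,m}(r)\ge c\varphi_m(r)$ for every $n$.

The largest of the three lower bounds is at least one third of their sum, which completes the proof. ∎

### A.4. Proofs for Section 6

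*Proof of Corollary 1.* Fix a context with $P_z\in\mathcal P(z)$. The first two inequalities in (i) are immediate. Every $Q\in\mathcal P(z)$ satisfies $\|Q-P_z\|\le2\hat\eta$, so $Qa(x,\cdot)\le P_za(x,\cdot)+2\hat\eta$ for all $x$. This gives the third. For (ii), take $Q=P_z$. ∎

*Derivation for Example 1.* For a zero-mass measure $\mu$, put $F_j(t)=\mu\{A_j\le t\}$. Integration by parts and the Cauchy–Schwarz inequality give
$$\|\mu\|\le\beta\sum_j\int_0^J|F_j|\le\beta J\Big(\sum_j\int_0^JF_j^2\Big)^{1/2}=|\mu\Phi| .$$
If $\mu=P-Q$ for laws $P$ and $Q$, then $|F_j|\le1$. Also $\int|F_j|\le JW_1(P,Q)$, because $A_j$ is $J$-Lipschitz. Hence $|\mu\Phi|^2\le\beta^2J^4W_1(P,Q)$. It follows that $\Phi$ is continuous, $r_\Phi\le\beta J^2\sqrt r$, and $\Delta_\Phi\le\beta J^2$. Apply Proposition 2. ∎
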